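# Polynomial-Time Learning of Random Branching Programs That Reread Their Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an oblivious branching program of width $n$ whose transitions are independent and uniform. The program may read each of its $m$ input bits many times. The learner knows which bit is read at each step and sees uniform inputs, each labeled with one output bit. For every fixed $\beta>0$, a polynomial-time algorithm succeeds on all but an $n^{-\beta}$ fraction of programs. It recovers the computed function exactly when the length is at most $\beta n\log n$, and to error $n^{-\beta}$ at every length. The order of reads need only have a bounded number of repeats in each interval of logarithmic length. This allows any number of passes over the input, and almost every order when the parameters are polynomially related.

In the worst case such programs compute all of $\mathsf{L/poly}$, and under standard assumptions they cannot be learned even with membership queries. The proof rests on an exchange symmetry of random maps. It separates the past of a run from its future although both depend on the same input bits.

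## 1 Introduction

Consider a machine with $n$ states that sweeps over its input many times and then outputs one bit. With one sweep and a fixed table, the machine is a finite automaton. Automata can be learned with queries [1], and Cheng [5] recently showed that a random automaton can be learned in polynomial time from uniform examples alone, answering a question of [3, 7]. Rereading changes the class. With polynomial width and polynomially many sweeps, these machines simulate every polynomial-size branching program, and hence every Boolean formula of polynomial size. If factoring Blum integers is hard, they cannot be learned under the uniform distribution even with membership queries [12].

We show that almost all of them can be learned exactly from random examples. Automata learners use the fact that the letters before a cut are independent of those after it. Here both sides of a cut can depend on every input bit.

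**Model.** A program on $x\in\{0,1\}^m$ has layers $0,\ldots,T$, each with state set $[n]$. Step $t$ reads $a=x_{i_t}$ and moves from state $y$ of layer $t-1$ to state $g_{t,a}(y)$ of layer $t$. The $2nT$ values $g_{t,a}(y)$ are independent and uniform. The run starts at state $1$, and $f(x)$ is the sign $\xi(z)$ of its final state $z$. The unknown function $\xi:[n]\to\{\pm1\}$ is fixed before the maps are drawn and satisfies $|\sum_z\xi(z)|\le n/2$. Fair random signs satisfy this except with exponentially small probability.

The sequence $(i_t)$ is the *schedule*. It is *$(R,H)$-sparse* if every interval of $k\le H$ steps reads at least $k-R$ distinct variables. The total number of times a variable is read is not limited. We write $\log$ for the natural logarithm.

**Theorem 1 (Learning with repeated reads).** *For every fixed $\beta>0$ and integer $R\ge0$ there are a constant $C$ and an algorithm with the following property. Let $n$ be sufficiently large, and fix $m$, $T$, $\xi$ and an $(R,C\log n)$-sparse schedule. The algorithm receives $n$, the schedule, $\gamma\in(0,1/2)$ and independent examples $(x,f(x))$ with $x$ uniform. For every program outside a set of probability at most $n^{-\beta}$, with probability at least $1-\gamma$ it outputs an oblivious branching program $\widehat f$ such that*

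1. *$\widehat f(x)=f(x)$ for every input $x$, if $T\le\beta n\log n$;*
2. *$\Pr_x[\widehat f(x)\ne f(x)]\le n^{-\beta}$, for every $T$.*

*The sample size and running time are polynomial in $n,m,T,\log(1/\gamma)$, with degree depending only on $\beta$ and $R$.*

**Corollary 2 (Passes and random schedules).** *The conclusion holds for the schedule $1,\ldots,m,1,\ldots,m,\ldots$ with any $m$ and $T$. For fixed $\delta>0$ it also holds for a uniformly random schedule with $m\ge n^\delta$ and $T\le n^\beta$, where the exceptional probability includes the choice of schedule.*

For example, take $n=T=m^{10}$ and fair signs, so that the program makes $m^9$ passes. Two states of the first layer stay apart to the end with probability about $1/e$, so the first pass still matters. Two distinct inputs reach the same final state with probability at most $m/n$, so flipping any one bit changes the label with probability about $1/2$. The learner recovers this function on all $2^m$ inputs.

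**How the learner handles rereading.** The learner works backward, $O(\log n)$ layers at a time. It keeps the exact list of functions computed from the states of the current layer. To move back, it finds a stretch of steps whose variables are not reread soon. These variables do affect the listed functions through later reads. However, fixing them creates no new approximate linear relation among the differences of those functions (Section 3). The learner can therefore reweight each label so that the later reads cancel (Section 4).

The reweighted averages are the suffix means of a read-once program. Cheng's two-window product and sign-pattern test then give the list at the earlier layer (Sections 5 and 6). Each list is exact, so errors do not accumulate. Exactness also keeps the list independent of the maps far behind it, which the next phase requires. We prove all the estimates we use, including those adapted from [5].

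## 2 Exchanging two runs

For an interval $I=(a,b]$ of steps and a word $w$ with one letter per step, let $G_I^w$ be the composite map. The word need not be consistent with the schedule. An input $x$ supplies the word $(x_{i_t})_{t\in I}$, and we then write $G_I^x$. The push-forward of a row vector $\theta$ is $\theta G$, and $\lambda$ is the uniform row. The *response* of state $z$ in layer $t$ is
$$F_{t,z}(x)=\xi\big(G^x_{(t,T]}(z)\big).$$
A *cube* is a set of inputs obtained by fixing some variables. A cube *over $I$* fixes exactly the variables read in $I$. A *pair* is a set of two distinct states.

Until Section 7 we assume $T\le\beta n\log n$. Put
$$\ell=\lceil\log_2n\rceil,\qquad A=\lceil\beta\rceil+3,\qquad \alpha=n^{-3\beta-1}.$$
An event is *likely* if it fails with probability $O(n^{-A})$. All windows below have length $O(\log n)$, and $H$ is a large enough multiple of $\log n$ for those that occur.

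**Lemma 3 (Exchange).**

*(a) Let $r\in\{1,2\}$, and let a cube $C$ leave at least $k$ of the variables read in $I$ free. For each $x$, let $S(x),S'(x)$ be sets of at most $r$ states. Let $\Psi_x$ be an antisymmetric function of two sets, with values in $[-1,1]$, that vanishes unless both sets have $r$ elements. If these data do not depend on the maps of $I$, then*
$$\Delta=\mathbb E_{x\in C}\,\Psi_x\big(G_I^xS(x),\,G_I^xS'(x)\big)\quad\text{satisfies}\quad \mathbb E\Delta^2\le2^{-k}.$$

*(b) For pairs $S,S''$, let $Q(S,S'')$ be the fraction of words $w$ with $G_I^wS=S''$, and let $Q(S)$ be its sum over pairs $S''$. For all pairs $S,S',S''$,*
$$\mathbb E\big[Q(S,S'')Q(S')-Q(S)Q(S',S'')\big]^2\le(7/8)^{|I|}.$$

*Proof.* (a) Expand $\Delta^2$ over independent $x,x'\in C$. They agree on all variables read in $I$ with probability at most $2^{-k}$. Otherwise choose a step $\tau\in I$ at which they read different letters. Condition on every map except the map $g$ used by $x$ at that step. The factor belonging to $x'$ is now fixed.

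Consider the images of $S(x)$ and $S'(x)$ in layer $\tau-1$. If one has fewer than $r$ elements, the factor belonging to $x$ is zero. Otherwise some permutation $\sigma$ exchanges the two images. The map $g\circ\sigma$ has the law of $g$, and substituting it exchanges the two final images. This factor therefore has conditional mean zero.

(b) The bracket equals $\mathbb E_{u,u'}\Psi(G_I^uS,G_I^{u'}S')$ for independent uniform words $u,u'$, where
$$\Psi(U,U')=\mathbf 1_{|U|=|U'|=2}\,(\mathbf 1_{U=S''}-\mathbf 1_{U'=S''}).$$
Expand its square using two more words $w,w'$. Except with probability $(7/8)^{|I|}$, there is a first step $\tau$ with $u_\tau=u'_\tau\ne w_\tau=w'_\tau$. The first factor vanishes unless its two images in layer $\tau-1$ are pairs. In that case choose a permutation $\sigma$ exchanging them. Replace $g_{\tau,u_\tau}$ by $g_{\tau,u_\tau}\circ\sigma$, and exchange the letters of $u$ and $u'$ after $\tau$. This preserves the joint law, the step $\tau$ and the second factor. It negates the first factor. ∎

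By Jensen's inequality, (a) also bounds an average of such quantities $\Delta$. We apply it after conditioning on the maps outside $I$, with $S'$ a uniform state or pair. The function $\Psi_x$ may depend on all of $x$, including the variables read in $I$.

Appendix A proves the next three facts.

**Lemma 4 (Short words).** *Fix a bound $O(\log n)$ on $|I|$. Except with probability $n^{-\omega(1)}$, the following hold for all such intervals and all words $w,w'$.*

1. *Every fiber of $G_I^w$ has at most $n^{1/10}$ elements.*
2. *If the longest common suffix of $w,w'$ has length $k$, then $n\langle\lambda G_I^w,\lambda G_I^{w'}\rangle=1+k+O(n^{-1/5})$.*
3. *If $I$ ends at $T$, then $|\langle\lambda G_I^w,\xi\rangle|\le3/4$.*

Put $k_0=3(A+5)\ell$. Call a state of layer $t\ge k_0$ *live* if some word leads to it from some state of layer $t-k_0$.

**Lemma 5 (Live states).** *It is likely that every live state, in any layer $t$, can be reached from every state of layer $t-k_0$.*

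**Lemma 6 (Survival on every cube).** *Fix $c=O(\log n)$. It is likely that, for every layer $t$ and every cube $C$ over an interval of at most $c$ steps,*
$$\Pr\big[F_{t,z}(x)\ne F_{t,z'}(x)\big]\ge\alpha,$$
*where $x$ is uniform in $C$ and $\{z,z'\}$ is an independent uniform pair.*

## 3 Comparing responses on subcubes

The next lemma controls the norm of a combination of responses by what happens in the first few steps. The rest of the program costs only a polynomial factor. Put
$$j(c,\delta)=c+2\lceil\log_2(1/\delta)\rceil+(A+4)\ell+R.$$

**Lemma 7.** *Let $j=j(c,\delta)=O(\log n)$, with $c\le t\le T-j$. Put $I=(t,t+j]$ and $D_C(\theta)=\mathbb E_{x\in C}\|\theta G_I^x\|_2^2$. It is likely that, for every cube $C$ over $(t-c,t]$ and every $\theta\in\mathbb R^n$ with sum zero,*
$$\alpha D_C(\theta)-\delta\|\theta\|_2^2\ \le\ \mathbb E_{x\in C}\Big(\sum_z\theta_zF_{t,z}(x)\Big)^2\ \le\ nD_C(\theta).$$
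*The upper bound holds for every program and every cube.*

*Proof.* The sum inside the square equals $\sum_y(\theta G_I^x)_yF_{t+j,y}(x)$, so Cauchy–Schwarz gives the upper bound.

For the lower bound take a uniform pair $S'$ in layer $t$. Let $b(x)$ be the probability that it is still a pair after $I$, and $a(x)$ the probability that its two responses differ at $x$. For a pair $U$ in layer $t+j$, let $\Phi_x(U)$ indicate that its responses differ at $x$. Apply Lemma 3(a) with $S=\{z,z'\}$ and
$$\Psi_x(U,U')=\mathbf 1_{|U|=|U'|=2}\,\big(\Phi_x(U)-\Phi_x(U')\big).\tag{1}$$
By sparsity, $C$ leaves at least $j-R$ variables of $I$ free. Use Chebyshev's inequality and a union bound over at most $n^22^c$ pairs and cubes. It is then likely that, for all of them,
$$\Big|\mathbb E_{x\in C}\big[b(x)\mathbf 1\{F_{t,z}(x)\ne F_{t,z'}(x)\}-a(x)\mathbf 1\{G_I^xz\ne G_I^xz'\}\big]\Big|\le\delta/n.$$
Multiply the expectation by $-\theta_z\theta_{z'}$ and sum over $z,z'$. Since $\theta$ has sum zero and $\|\theta\|_1^2\le n\|\theta\|_2^2$, we get
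$$\tfrac12\,\mathbb E_{x\in C}\Big[b(x)\Big(\sum_z\theta_zF_{t,z}(x)\Big)^2\Big]\ \ge\ \mathbb E_{x\in C}\big[a(x)\|\theta G_I^x\|_2^2\big]-\delta\|\theta\|_2^2 .$$
On each cube over $(t-c,t+j]$, the norm $\|\theta G_I^x\|_2$ is constant and $a(x)$ has mean at least $\alpha$ by Lemma 6. Finally $b(x)\le1$. ∎

Exact recovery requires a gap between equal and unequal responses.

**Lemma 8 (Separation).** *There is a constant $C_1=C_1(\beta,R)$ with the following property. Fix a layer $t$ and $c\le t$ with $c=O(\log n)$. It is likely that, on every cube over $(t-c,t]$, any two responses of layer $t$ either coincide or differ on at least a $2^{-c}n^{-C_1}$ fraction of the cube.*

*Proof.* Take $\delta=\alpha/(2n)$ and $j=j(c,\delta)$. If $t+j>T$, the responses depend on a common set of fewer than $j$ variables, so a nonzero fraction is at least $2^{-j}$.

Otherwise let $q$ be the fraction of the cube on which $z,z'$ stay apart through step $t+j$. Lemma 14 in Appendix A and a union bound make it likely that $q=0$ or $q\ge1/n$ for all pairs and cubes. If $q=0$, the responses coincide on the cube. If $q\ge1/n$, apply Lemma 7 to the difference of the unit vectors at $z$ and $z'$. The responses then differ on a fraction at least $(2\alpha q-2\delta)/4\ge\alpha/(4n)$. ∎

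## 4 Estimating suffix means from reweighted labels

Let $\mathcal L_T$ consist of the two constant signs. For $k_0\le t<T$, let $\mathcal L_t$ be the set of responses of the live states of layer $t$. This list depends only on the maps after layer $t-k_0$. A *phase* computes $\mathcal L_s$ from $\mathcal L_t$ for some $s<t$.

**Choosing the earlier layer.** Section 7 fixes an integer constant $K\ge2$ and integers $d_0,j_{\max}=O(\log n)$, with $d_0\ge k_0$. Suppose $t\ge K^{R+1}d_0$. For $d\in\{d_0,Kd_0,\ldots,K^Rd_0\}$ put
$$s=t-d,\qquad L=(K-1)d,\qquad W=(s-L,s].$$
Call $W$ *clean* if no variable read in it is read again by step $t+j_{\max}$. The $R+1$ candidate intervals are disjoint. By sparsity, at most $R$ of their steps read a variable that is read again by that time. Choose the least $d$ for which $W$ is clean.

The notation $O_*(\cdot)$ will hide constants that depend only on $\beta$ and $R$, and not on $K$. Since $d\ge\ell$, we have $n\le2^d$.

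**Tests.** Write $v$ for a cube over $(s,t]$ and $u$ for a word on $W$. Cleanliness makes $(u,v)$ a nonempty cube for every $u$. Since $d\ge k_0$, every response of layer $s$ agrees on $v$ with a member of $\mathcal L_t$.

The learner draws $N=2^{O_*(d)}$ independent uniform points, called *probes*, from each $v$. It needs no labels for them. A probe $x^*$ defines the sign test $h(y)=F_{s,y}(x^*)$ on layer $s$. Let $\mathcal H$ be the family of these tests, indexed by the probes. By Lemma 8, for large enough $N$ it is likely that the probes of each $v$ separate all distinct restrictions of $\mathcal L_t$ to $v$.

For a word $w$ of length at most $L$, let $\mu_w$ be the average of $\lambda G_W^u$ over the words $u$ ending in $w$. Write $\mu_w(h)$ for the mean of $h$ and put $\pi=\mu_\varnothing$. By Lemma 5, $\pi$ is supported exactly on the live states of layer $s$ and gives each of them mass at least $2^{-k_0}$.

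The quantity $\mu_w(h)$ describes a run that reads $u$ in $W$ and then follows the unrelated input $x^*$. In general no input produces such a run. We estimate it using the following fact about ridge regression.

**Lemma 9.** *Let $\Gamma$ be positive semidefinite and $\omega,\Lambda>0$. Suppose a vector $e$ satisfies $\langle\theta,e\rangle^2\le\Lambda(\theta^\top\Gamma\theta+\omega\|\theta\|_2^2)$ for every $\theta$ with sum zero. Let $\Pi$ be the orthogonal projection onto such vectors. Put $\theta=(\Pi\Gamma\Pi+\omega\,\mathrm{Id})^{-1}\Pi e$, and let $\kappa$ be the mean entry of $e-\Gamma\theta$. Then*
$$\|\theta\|_2\le\sqrt{\Lambda/\omega},\qquad\|e-\kappa\mathbf 1-\Gamma\theta\|_2\le\sqrt{\Lambda\omega}.$$

*Proof.* The vector $\theta$ has sum zero, and $e-\kappa\mathbf 1-\Gamma\theta=\omega\theta$. The number $E=\theta^\top\Gamma\theta+\omega\|\theta\|_2^2$ equals $\langle\theta,e\rangle\le\sqrt{\Lambda E}$. Hence $\omega\|\theta\|_2^2\le E\le\Lambda$. ∎

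**Proposition 10.** *Let $\eta=2^{-O_*(d)}$ and $L_1=O_*(d)$. There is $L_0=O_*(d)$ such that the following holds if $L\ge L_0+L_1$ and $j_{\max}$ is large enough. Given $\mathcal L_t$, a polynomial-time procedure is likely to estimate $\mu_w(h)$ within $\eta$ for all $h\in\mathcal H$ and $|w|\le L_1$.*

*Proof.* Put $\Lambda_0=n^{A+1}|\mathcal H|$, $\Lambda=2n\Lambda_0/\alpha$ and $\omega=\eta^2/(9\Lambda)$. Let $\Gamma_v$ and $\Gamma_{uv}$ be the Gram matrices of $\mathcal L_t$ under the uniform laws on the two cubes.

*Comparing the cubes.* Let $j=j(L+d,\omega)$, and require $j_{\max}\ge j$. No variable of $W$ is read in $(t,t+j]$, so $D_v=D_{uv}$ in Lemma 7. For all $\theta$ with sum zero, that lemma gives
$$\theta^\top\Gamma_v\theta\le nD_v(\theta)\le\frac n\alpha\big(\theta^\top\Gamma_{uv}\theta+\omega\|\theta\|_2^2\big).\tag{2}$$
If $t+j>T$, the variables of $W$ are never read again. Then $\Gamma_v=\Gamma_{uv}$, and the inequality between the outer terms still holds.

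*Reweighting the label.* Fix a probe $x^*\in v$ with test $h$, and put $e=(F(x^*))_{F\in\mathcal L_t}$. Over the choice of probe, $e^\top(\Gamma_v+\omega\,\mathrm{Id})^{-1}e$ has mean $\operatorname{tr}[\Gamma_v(\Gamma_v+\omega\,\mathrm{Id})^{-1}]\le n$. It is therefore likely to be at most $\Lambda_0$ for every probe. Cauchy–Schwarz and (2) now verify the hypothesis of Lemma 9 for $\Gamma_{uv}$ and $e$, for every $u$.

Let $\theta^u,\kappa^u$ be given by the formulas of that lemma. For $x\in(u,v)$ and a state $y$ of layer $s$, define
$$\varphi(x)=\sum_{F\in\mathcal L_t}\theta^u_FF(x),\qquad Z_y(x)=\kappa^u+F_{s,y}(x)\varphi(x),\qquad Z(x)=\kappa^u+f(x)\varphi(x).$$
The observable $Z(x)$ equals $Z_y(x)$ for the state $y$ that $x$ actually reaches. All these values are bounded by $\Theta=1+2\sqrt{n\Lambda/\omega}=2^{O_*(d)}$. Since $F_{s,y}$ agrees on $v$ with a member of $\mathcal L_t$, Lemma 9 gives
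$$\big|\mathbb E[Z_y\mid u,v]-h(y)\big|\le\eta/3\qquad\text{for all }y,u.\tag{3}$$

*Removing the past.* The functions $Z_y$ depend only on the probes and the maps after layer $s$. So does the event that they are bounded by $\Theta$ and satisfy (3). Condition on the probes and on all maps outside $I=(s-L,s-L_1]$, and assume this event.

Fix a word $w$ of length $L_1$, and let $G^w$ be its map on $(s-L_1,s]$. Apply Lemma 3(a) on the cube $(w,v)$ with $r=1$. Let $S(x)$ be the actual state in layer $s-L$, let $S'$ be a uniform state, and take
$$\Psi_x(y,y')=\frac{Z_{G^wy}(x)-Z_{G^wy'}(x)}{2\Theta}.$$
Before division by $2\Theta$, the actual run contributes $\mathbb E[Z\mid w,v]$. By (3), the run from $S'$ contributes $\mu_w(h)$ up to $\eta/3$. The difference of the two contributions has second moment at most $4\Theta^22^{-(L-L_1)}$. Choose $L_0=O_*(d)$ with
$$2^{L_0}\ge36\,\Theta^2\eta^{-2}\,2^{L_1}|\mathcal H|\,n^A.$$
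It is then likely that $|\mathbb E[Z\mid w,v]-\mu_w(h)|\le2\eta/3$ for all $w$ and $h$.

*Sampling.* There are polynomially many cubes $(u,v)$. The learner estimates each $\Gamma_{uv}$ by evaluating its list on inputs that it generates. By the resolvent identity, $\theta^u$ and $\kappa^u$ are Lipschitz in the Gram matrix with a polynomial constant. Each cube $(w,v)$ has inverse-polynomial probability. Hoeffding's inequality thus gives every $\mathbb E[Z\mid w,v]$ within $\eta/3$ from polynomially many fresh examples. Means for shorter words follow by averaging. ∎

## 5 Multiplying tests at one hidden state

Cheng [5, Section 3] obtains the mean of a product of tests from a weighted difference of two history lengths, and calibrates the weight with a sign test. We use the same rule. In the present model its error is bounded by Lemma 3(b).

**Proposition 11.** *Let $p=O_*(1)$ and $\eta=2^{-O_*(d)}\le\alpha/n^2$. There is $k=O_*(d)$ such that the following is likely when $L_1=2p(k+1)\le L-\ell$. From estimates within $\eta$ of all $\mu_w(h)$ with $|w|\le L_1$, one can compute every moment $\pi(h_1\cdots h_r)$ with $r\le2p+1$ to within $n^{O_*(1)}\eta$. The last exponent does not depend on $\eta$.*

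*Proof.* Fix a length $e\in\{0,k+1,\ldots,(2p-1)(k+1)\}$. For $i\in\{k,k+1\}$, start two runs independently from $\lambda$ at the beginning of $W$ and follow them to layer $s-e$. Their last $i$ letters are common and uniform, and their earlier letters are independent. Let $O_i$ be the resulting sublaw on pairs, and $q_i$ its mass.

The common suffix of the two words has mean length $i+1-o(1)$. Lemma 4 gives $q_i=1-(i+2+o(1))/n$. Hence $\rho=q_{k+1}/q_k$ satisfies $1-\rho=(1+o(1))/n$.

Both $O_k$ and $O_{k+1}$ are images of subprobability vectors under the kernel $Q$ of the last $k$ steps. For $k$ a large enough multiple of $\log(n/\eta)$, it is likely that every bracket in Lemma 3(b) has absolute value at most $\eta/n^2$. Average the brackets against the two vectors and sum over $S''$. This gives
$$\|O_{k+1}-\rho O_k\|_1\le\eta.$$

For $|w|=e$ and sign functions $h,h'$ on layer $s$, put $J_i=\mathbb E_{|u|=i}\,\mu_{uw}(h)\mu_{uw}(h')$. If both runs continue along $w$ and end at $y,y'$, then
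$$\mu_w(hh')-J_i=\tfrac12\mathbb E\big[(h(y)-h(y'))(h'(y)-h'(y'))\big].$$
The right side is the integral against $O_i$ of a function that is bounded by $2$ and does not depend on $i$. Therefore
$$\big|(1-\rho)\,\mu_w(hh')-(J_{k+1}-\rho J_k)\big|\le2\eta.\tag{4}$$

To find $\rho$, take $h'=h$ and let $\bar J_i$ be the average of $J_i$ over $w$ and $h\in\mathcal H$. Then (4) gives
$$|(1-\bar J_{k+1})-\rho(1-\bar J_k)|\le2\eta.$$
Let two independent uniform states read a common uniform word on $W$ and then follow a uniformly chosen probe. By Jensen's inequality, $1-\bar J_k$ is at least twice the probability that their outputs differ. Apply Lemma 6, on the full cube, to the schedule in which $W$ reads new variables; this schedule is still sparse. It shows that this probability has mean at least $(1-1/n)\alpha$ over the draw of the probes. For large enough $N$, Hoeffding's inequality makes $1-\bar J_k\ge\alpha$ likely. The ratio $(1-\bar J_{k+1})/(1-\bar J_k)$ thus determines $\rho$ within $O(\eta/\alpha)$.

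Clip all estimates to $[-1,1]$. If the means of $h$ and $h'$ are known within $\eta'\ge\eta$ at length $e+k+1$, then (4) gives the means of $hh'$ at length $e$ within $O(n\eta'+n^2\eta/\alpha)$. At most $2p$ such multiplications prove the claim. ∎

## 6 Recovering the earlier layer

The *signature* of a state $y$ of layer $s$ is $(h(y))_{h\in\mathcal H}$. We first show that polynomials of bounded degree isolate each signature. The construction follows the two-branch features and selectors of [5].

Put $\delta_0=\alpha/n^2$, $j_0=j(1,\delta_0)$ and $p=40+2(A+2)$. We require $d_0\ge j_0+1$.

**Lemma 12.** *For large enough $N=2^{O_*(d)}$, the following is likely. For each signature in layer $s$, some polynomial in the tests equals one on that signature and zero on all the others. Its degree is at most $p$, and its coefficients have absolute sum $n^{O_*(1)}$.*

*Proof.* For $a\in\{0,1\}$ write $g_a=g_{s+1,a}$, and let $C_a$ be the cube on which step $s+1$ reads $a$. For states $z,z'$ of layer $s+1$, let $M_a(z,z')$ be the fraction of $C_a$ on which they have merged after the next $j_0$ steps. Thus $M_a(z,z)=1$.

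Apply Lemma 7 at layer $s+1$ with $c=1$ and $\delta=\delta_0$. Cauchy–Schwarz gives $\langle\theta,M_a(z,\cdot)\rangle^2\le D_{C_a}(\theta)$. So Lemma 9 applies to the Gram matrix on $C_a$ of all responses of that layer, with $\Lambda=1/\alpha$ and $\omega=\delta_0$. It gives a constant $\kappa$ and a function $\varphi$, both bounded by $n^{O_*(1)}$, such that
$$\big|\kappa+\mathbb E_{x\in C_a}F_{s+1,z'}(x)\varphi(x)-M_a(z,z')\big|\le1/n\qquad\text{for all }z'.$$
By Hoeffding's inequality, it is likely that replacing each such expectation by the average over the probes in $C_a$ costs at most $1/n$. On $C_a$ we have $F_{s,y}=F_{s+1,g_ay}$. Hence $y\mapsto M_a(z,g_ay)$ is within $2/n$ of an affine function $k_{a,z}$ of the tests, with coefficient sum $n^{O_*(1)}$.

By Lemma 4, each row of $M_a$ has sum at most $n^{1/10}$. The set $U_a(z)=\{z':M_a(z,z')\ge n^{-1/10}\}$ therefore has at most $n^{1/5}$ elements. These sets do not depend on $g_0,g_1$. For fixed $z_0,z_1$, the number of states $y$ with $g_0y\in U_0(z_0)$ and $g_1y\in U_1(z_1)$ is binomial with mean at most $n^{-3/5}$. It is likely to be at most $2(A+2)$ for all $z_0,z_1$.

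Fix $y^*$ and put $z_a=g_ay^*$. The polynomial $(k_{0,z_0}k_{1,z_1})^{20}$ equals $1+o(1)$ at $y^*$. It is $O(n^{-2})$ outside the bounded set just counted. For each state in that set whose signature differs from that of $y^*$, choose a test $h$ that separates them and multiply by $(1+h(y^*)h)/2$. These factors take only the values zero and one.

Do this for one representative $y^*$ of each signature. The matrix of values on the representatives differs from the identity by $o(1)$ in maximum absolute row sum. Multiplying by its inverse gives the required polynomials. ∎

**Proposition 13.** *For large enough $K$ and $j_{\max}$, a polynomial-time procedure that is given $\mathcal L_t$ is likely to output $\mathcal L_s$ exactly.*

*Proof.* We use the sign-pattern test of [5, Section 4]. Let $\phi(y)$ be the column of monomials of degree at most $p$ in the tests. For a pattern $\sigma$ of signs on an initial segment of $\mathcal H$, let $\nu_\sigma(y)$ count its disagreements with the signature of $y$. This count is affine in the tests. Put
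$$B_\sigma=\sum_y\pi(y)\big(\nu_\sigma(y)-\tfrac12\big)\phi(y)\phi(y)^\top.$$
If no live state matches $\sigma$, then $B_\sigma$ is positive semidefinite. If a live state matches, the coefficient vector of its polynomial from Lemma 12 makes the quadratic form at most $-2^{-k_0-1}$. In that case $B_\sigma$ has an eigenvalue at most $-\zeta$, for a known $\zeta=n^{-O_*(1)}$.

The matrix has dimension $2^{O_*(d)}$. Its entries are combinations of moments of degree at most $2p+1$, with coefficient sum at most $|\mathcal H|+1$. Propositions 10 and 11, with a suitable $\eta=2^{-O_*(d)}$, estimate every $B_\sigma$ within $\zeta/4$ in operator norm. The estimate plus $(\zeta/2)\,\mathrm{Id}$ is positive definite exactly when no live state matches $\sigma$. Extend the matching patterns one sign at a time. At most $n$ remain at each stage, and the last stage gives the live signatures.

For each live signature and each $v$, record the first member of $\mathcal L_t$ that agrees with the signature on the probes of $v$. Since the probes separate distinct restrictions, this member equals the corresponding response on all of $v$. The resulting tables compute exactly the functions in $\mathcal L_s$. Sort them lexicographically. ∎

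> **Algorithm 1. Learning backward through the layers.**
>
> 1. Set $t=T$ and start with the two constant signs.
> 2. While $t\ge K^{R+1}d_0$, choose the clean interval and draw the probes. Estimate the suffix means from reweighted labels, multiply the tests, and list the live signatures. Store their tables and replace $t$ by $s$.
> 3. On each cube over $(0,t]$, select the first member of $\mathcal L_t$ that agrees with a fresh batch of examples from that cube.
> 4. Output the chain of tables.
>
> Stop with a constant output if any list or running time exceeds its prescribed bound, or if any step is undefined.

## 7 Window lengths and proof of the theorem

The parameters are chosen in the following order. Each row depends only on the rows above it.

| Quantity | Choice |
|---|---|
| $A,\alpha,k_0,j_0,p$ | Determined by $\beta$, $R$ and $n$ |
| $d_0$ | $\max(k_0,j_0+1)$ |
| $N=2^{O_*(d)}$ | Enough probes for separation, Proposition 11 and Lemma 12 |
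| $\eta=2^{-O_*(d)}$ | The precision required in Proposition 13 |
| $k,L_1=O_*(d)$ | From Proposition 11 |
| $\omega=2^{-O_*(d)}$, $L_0=O_*(d)$ | From Proposition 10, with $L_0\ge\ell$ |
| $K$ | An integer with $(K-1)d\ge L_0+L_1$ for all $d\ge d_0$ |
| $j_{\max}$ | The largest $j(Kd,\omega)$ over the $R+1$ choices of $d$ |
| $H=C\log n$ | Large enough for the clean interval and Lemmas 6–8 |

The constant $K$ exists because the constants in $O_*$ do not depend on it. Once $K$ is fixed, every $d$ is $O(\log n)$. All dimensions, precisions and sample sizes are then polynomial. The numerical steps are rational arithmetic, linear solves and tests of positive definiteness, so their bit cost is polynomial too.

*Proof of Theorem 1.* First let $T\le\beta n\log n$. The layers visited by Algorithm 1 depend only on the schedule. The events required in a phase are defined in terms of the true list $\mathcal L_t$, so their probabilities involve no conditioning on earlier phases. There are at most $n^2$ phases. A union bound and induction show that all lists are correct except with probability $O(n^{2-A})$.

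In step 3 we have $t=O(\log n)$. On each cube over $(0,t]$, the target equals a member of $\mathcal L_t$. By Lemma 8, polynomially many examples are likely to reject every member that differs from it on that cube. The output then equals $f$ everywhere. Each table reads a fixed set of $O(\log n)$ variables, so the output is an oblivious branching program of polynomial size.

The joint failure probability over the program, examples and probes is $O(n^{-\beta-1})$. By Markov's inequality, the programs on which a run fails with probability more than $1/3$ have total probability at most $n^{-\beta}$. All successful runs on a given program return the same tables. The most frequent output of $O(\log(1/\gamma))$ independent runs is therefore correct with probability at least $1-\gamma$.

For general $T$, use the construction with $\beta'=2\beta+4$, and put $T'=\lfloor\beta'n\log n\rfloor$. If $T\le T'$, it is exact. Otherwise run the phases on the last $T'$ steps. The earlier steps enter their analysis only through $S(x)$ in Proposition 10, which may be any function independent of the later maps. Omit step 3 and output the first member of the last list $\mathcal L_t$.

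This output agrees with $f$ whenever $G^x_{(t,T]}$ is constant. Here $T-t\ge T'-O(\log n)$. For fixed $x$, a given pair stays apart with probability $(1-1/n)^{T-t}\le2n^{-\beta'}$. The expected fraction of inputs with a nonconstant map is thus at most $n^{2-\beta'}$. That fraction exceeds $n^{-\beta}$ with probability at most $n^{-\beta-2}$. ∎

*Proof of Corollary 2.* The cyclic schedule is $(0,H)$-sparse when $m\ge H$. When $m<H$, the truth table has polynomial size and can be collected from examples. In a random schedule, a given interval of at most $H$ steps has more than $R$ repeats with probability at most $(H^2/m)^{R+1}$. Take $R>(2\beta+2)/\delta$, sum over intervals, and apply Theorem 1 with $\beta+1$. ∎

## 8 Related work

**Average-case learning.** Polynomial-time learners under the uniform distribution are known for random decision trees of logarithmic depth [10] and random DNF formulas [14]. Angluin and Chen [2] study random automata when the final state is observed. The closest result is Cheng's [5], which needs only the final label. From that paper we take the two-window product and its calibration, the two-branch selectors, the sign-pattern test, and the form of the overlap estimate in Lemma 4. That paper uses one table at every step and reads each letter once. Our layers are independent, so neither theorem formally contains the other. The new ingredients here are the exchange bounds, the comparison of subcubes, the reweighted labels and the exact backward induction. The sign reversal in Lemma 3 is in the spirit of the path switching of Karlin and McGregor [11].

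**Branching programs.** Classical worst-case learners cover restricted programs, such as those of width two [6] or, with queries, read-once programs in a known order [8]. Kayal, Nair and Saha [13] reconstruct random algebraic branching programs of low width from evaluation queries. Giapitzakis et al. [9] prove statistical-query hardness for semiautomata whose letters act as permutations. Our learner relies on the merging of states, which gives $1-\rho>0$ in (4). We know of no earlier polynomial-time learner for random Boolean programs of polynomial width that reread their input.

## 9 Discussion and open problems

The learner is given the schedule. For repeated passes this conveys no information about the target, but for a random schedule it does. Can the schedule be recovered from the examples? A further question is whether random non-oblivious programs, in which each state chooses its own variable, can be learned in polynomial time.

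Sparsity excludes a head that reverses direction, since the variables read before a turn are reread immediately after it. We do not know whether Theorem 1 holds for every schedule. Finally, the degree of the polynomial is large, and our bound on it grows exponentially in $R$. We have not tried to reduce it.

## Appendix A. Estimates for random maps

### A.1 Short words

*Proof of Lemma 4.* There are polynomially many intervals and words, so it suffices to treat a fixed choice. Put $M=n^{1/10}$.

Follow $\ell$ distinct starts along $w$, one after another. To end in the same state as the first, each later run must hit an earlier run through a newly revealed transition. This has conditional probability at most $\ell|I|/n$. The expected number of ordered $\ell$-tuples of distinct states in one fiber is therefore at most $n(\ell|I|)^{\ell-1}$. A fiber larger than $M$ contains at least $(M/2)^\ell$ such tuples. Markov's inequality proves the first claim.

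For the second, let $\mu,\mu'$ be probability rows with entries at most $M/n$. Let $g,g'$ be uniform maps that are either independent or equal. The mean of $\langle\mu g,\mu'g'\rangle$ is $1/n$ in the first case and $\langle\mu,\mu'\rangle+(1-\langle\mu,\mu'\rangle)/n$ in the second.

Reveal $(g(y),g'(y))$ for $y=1,\ldots,n$. The terms added to the inner product at each stage have a deterministic conditional mean. Stop if some target has received mass more than $M/n$ from either row. Until then each increment lies in $[0,3M^2/n^2]$. By Azuma's inequality, the stopped sum deviates from the sum of its conditional means by more than $n^{-5/4}$ with probability at most $2\exp(-n^{1/10}/18)$. On the fiber event there is no stopping.

The overlap thus starts at $1/n$, returns to $1/n$ at each unequal letter, and gains $1/n$ at each equal letter, with error $O(n^{-5/4})$ per step. This proves the second claim.

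For the third, condition on all maps except the last. The mean sign is $\sum_y\mu_y\xi(g(y))$, with $\sum_y\mu_y^2\le M/n$. Its expectation has absolute value at most $1/2$, and Hoeffding's inequality applies. ∎

### A.2 Live states

*Proof of Lemma 5.* Fix a state of layer $t$, and let $Y_r$ count the states of layer $t-r$ that can reach it. Given $Y_r=b$, the next count $Y$ is binomial with parameters $n$ and $q=1-(1-b/n)^2$. Put $V(0)=0$ and $V(b)=(n-b)/(b+1)$ for $b\ge1$. For $b\ge1$, the identity $\binom ni\frac{n-i}{i+1}=\binom n{i+1}$ gives
$$\mathbb E\,\frac{n-Y}{Y+1}\le\frac{1-q}q\le\frac{n-b}{2b}.$$
For $b\ge2$ this is at most $\frac34V(b)$. For $b=1$, removing the term $Y=0$ subtracts $n(1-1/n)^{2n}\ge n/8$, which again gives $\mathbb EV(Y)\le\frac34V(1)$.

Hence $\mathbb EV(Y_r)\le n(3/4)^r$. Since $V(b)\ge1/n$ for $0<b<n$, we get $\Pr(0<Y_{k_0}<n)\le n^2(3/4)^{k_0}\le n^{-A-3}$. Sum over states and layers. ∎

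### A.3 Survival to the last layer

*Proof of Lemma 6.* Put $\delta=n^{-3\beta-3}$ and $k=2c+2\lceil\log_2(1/\delta)\rceil+(A+6)\ell+R$, and take $H\ge k$. By Lemma 4, a uniform pair has the following three properties along every fixed word of length at most $k$.

- It survives with probability at least $3/4$.
- It survives and then merges at a prescribed next letter with probability at most $3/(2n)$.
- If the word ends at $T$, it ends with different signs with probability at least $1/5$.

The last property proves the lemma when $T-t\le k$.

Otherwise let $a_r$ be the probability that a uniform pair of layer $t$ survives to layer $r$, for uniform $x\in C$. Then $a_{t+k}\ge3/4$. For $t+k\le r<T$, apply Lemma 3(a) to $I=(r-k,r]$, in which at least $k-R-c$ variables are free. Let $S(x)$ be the image of our pair in layer $r-k$, and let $S'$ be a new uniform pair there. Use (1), with $\Phi_x(U)$ now indicating that step $r+1$ merges $U$.

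There are $O(n^62^c)$ choices of $C,t,r$, so it is likely that $|\Delta|\le\delta$ for all of them. The first two properties, applied to $S'$, give
$$\tfrac34(a_r-a_{r+1})\le\tfrac3{2n}a_r+\delta.$$
Therefore $a_T\ge\frac34(1-2/n)^T-2T\delta\ge n^{-3\beta}/2$.

Apply the same argument at $r=T$, with $\Phi_x(U)$ indicating that the states of $U$ have different signs. By the third property, the required probability is at least $a_T/5-\delta\ge\alpha$. ∎

### A.4 Pairs that rarely survive

**Lemma 14.** *Fix $A'>0$, an interval $I$ of length $O(\log n)$, a cube $C$ and a pair $S$. For large $n$, except with probability $n^{-A'}$, the fraction of $x\in C$ for which $S$ survives $I$ is either zero or at least $1/n$.*

*Proof.* Put $b=\lceil A'\rceil+1$. If $I$ reads fewer than $b$ free variables, a nonzero fraction is at least $2^{-b}$. Otherwise let $\tau_1<\cdots<\tau_b$ be the first reads in $I$ of its first $b$ free variables.

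Fix an assignment $w$ to these variables. For $1\le r\le b$, independently draw $x^r$ uniformly from the inputs in $C$ that agree with $w$ on the first $r-1$ of them and differ on the $r$th. Let $E_w$ be the event that $S$ survives through $\tau_b$ under $w$ and merges within $I$ under every $x^r$.

Reveal the run of $S$ under $w$ through $\tau_b$, and then its runs under $x^b,x^{b-1},\ldots,x^1$. At step $\tau_r$, the input $x^r$ uses a map that no earlier run has used. From there on its transitions are unrevealed until one of them hits a state already visited in the same layer. Merging requires such a hit, which has conditional probability at most $2|I|(2b+2)/n$. Hence $\Pr(E_w)\le(4|I|(b+1)/n)^b$.

Now fix maps for which the surviving fraction lies in $(0,2^{-b-1})$. Some $w$ keeps the pair apart through $\tau_b$. Each $x^r$ is drawn from a subcube of relative measure at least $2^{-b}$, so it merges the pair with probability at least $1/2$. Given these maps, $\sum_w\Pr(E_w)\ge2^{-b}$. Such maps therefore have probability at most $4^b(4|I|(b+1)/n)^b\le n^{-A'}$. Finally $2^{-b-1}\ge1/n$ for large $n$. ∎
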